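# Doubly exponential lower bounds for linear complementarity formulations of feedback Stackelberg-Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohapatra, Reddy and Zaccour proposed computing feedback Stackelberg-Nash equilibria of constrained linear-quadratic games from one linear complementarity problem (LCP), parametrized by the initial state, of size linear in the horizon $K$. We determine how large such a problem has to be. Our examples have box constraints and satisfy their hypotheses. The follower's stage problems are strongly convex, while the leader's are nonconvex, as those hypotheses allow.

For $K=2$, every continuous semialgebraic function from a cube to $[0,1]$ is a component of an equilibrium feedback law, so an LCP need not exist. In fixed dimension, such a component can be continuous and piecewise affine and still require size $2^{2^{\Omega(K)}}$, even with real coefficients, integer variables and a quadratic objective. This rate is optimal for everywhere feasible games whose simultaneous equilibria and value functions are unique. Approximate formulations of bounded degree in real variables require size $2^{\Omega(K)}$. No complexity-theoretic assumption is used. If the leader's problems are also strictly convex, size $2^{O(K\log K)}$ suffices for box-constrained games of fixed dimension.

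## I. Introduction

Linear-quadratic (LQ) difference games are widely used because their equilibria have short descriptions. Without constraints, a Riccati recursion gives the feedback solution. With affine inequality constraints, open-loop Nash equilibria can be described by a linear complementarity problem (LCP) whose size is proportional to the horizon [3]. It is natural to look for a similar description under feedback information.

Mohapatra, Reddy and Zaccour [1] pursue this for *quasi-hierarchical* games. In each period a leader and a follower move in turn to steer the state, and then play a constrained simultaneous game. Backward induction defines the feedback Stackelberg-Nash (FSN) solution. In the LQ case, [1, Theorem V.2] states that this solution is obtained from an LCP with $O(K)$ complementarity pairs, in which the initial state enters affinely.

We ask what the smallest correct formulation of this kind is. Under the hypotheses of [1] there may be none. When there is one, its size can be doubly exponential in $K$.

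### A. Related literature

The approach of [1] builds on the treatment of feedback Nash equilibria in [2]. Ghosh and Reddy [4] recently described open-loop Stackelberg equilibria exactly by a quadratic program with linear complementarity constraints, and suggested extending this to feedback information. Our bounds cover programs of that type too. Local methods for constrained feedback equilibria appear in [5], [6].

Multilevel linear programs are hard for the polynomial hierarchy [7], [8]. Such results exclude short formulations only conditionally, and they do not impose convexity on a follower's backward-induction problems. Every continuous piecewise affine function arises from a convex parametric program [9]. Polynomial bilevel programs have essentially arbitrary semialgebraic value functions [10]. The latter is the closest predecessor of Corollary III.1, which needs only LQ data and a strongly convex follower.

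We borrow several ideas:

- Recursive halving is due to Savitch [11]. It underlies the doubly exponential bounds for quantifier elimination [12], [13], the second of which uses the tent map.
- Averaging two continuations through a price occurs in bidding games [14].
- Square roots of primes were used for algebraic lower bounds in [15], and our dimension count follows [16].
- Counting connected components follows [17].

The bounds of [12], [13] concern quantifier-free descriptions. An LCP has hidden variables and can encode $2^\nu$ affine pieces with $\nu$ pairs. Counting pieces therefore cannot give our main bound.

### B. Contributions

The contribution is threefold. Throughout, games are *regular* (Assumption II.1), and formulations are parametrized by the initial state.

First, we show that an LQ game of fixed dimension and horizon $K$ can iterate any compact semialgebraic relation $2^{K-2}$ times, although the follower solves only strongly convex problems (Theorem III.1). This identifies the continuous functions that occur as equilibrium laws.

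Second, we exhibit a continuous piecewise affine law whose exact linear complementarity formulations all have size at least $2^{2^{K-3}-K}-2$ (Theorem IV.1). Another law requires exponential size even for approximate polynomial formulations (Theorem IV.2).

Third, we show that the doubly exponential rate is optimal in fixed dimension (Theorem V.1). With box constraints, it drops to at most $2^{O(K\log K)}$ when the leader's problems are strictly convex (Theorem V.2). The nonconvexity in our main example is therefore necessary.

Section II fixes the model, Section III gives the construction, Sections IV and V prove the lower and upper bounds, and Section VI concludes.

**Notation:** We write $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$, applied coordinatewise to vectors. The vector of squared coordinates of $z$ is $z^2$. For a relation $\mathcal R$, the set $\mathcal R^j(\xi)$ consists of the endpoints of $j$-step $\mathcal R$-chains starting at $\xi$. A *piece* of a piecewise affine map is an affine map that agrees with it on a nonempty open set.

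## II. Preliminaries

### A. The game

We use the model of [1, Section V]. Player 1 leads and player 2 follows. The sequential actions $u_k^i\in\mathbb R^{m_i}$ drive the state $x_k\in\mathbb R^n$:
$$x_{k+1}=A_kx_k+B_k^1u_k^1+B_k^2u_k^2,\qquad 0\le k<K.$$
The simultaneous actions $v_k=(v_k^1,v_k^2)\in\mathbb R^s$, $0\le k\le K$, satisfy
$$M_k^ix_k+N_k^iv_k+r_k^i\ge0,\qquad v_k^i\ge0. \tag{1}$$
Player $i$ minimizes the sum over $k$ of $g^i_{u,k}+g^i_{v,k}$, where
$$g^i_{u,k}=\tfrac12x'Q_k^ix+{p_k^i}'x+\tfrac12\sum_j{u^j}'R_k^{ij}u^j,\qquad g^i_{v,k}=\tfrac12v'D_k^iv+x'L_k^iv+{d_k^i}'v.$$
There are no $u$-terms at $k=K$. As in [1], the costs may be indefinite. We put $m=m_1+m_2$ and ignore additive constants.

Let $v_k(x)$ be the Nash equilibrium of the static game with costs $g^i_{v,k}$ and constraints (1). The following is the recursion of [1, Theorem IV.1].

**Definition II.1 (FSN solution).** Let $W_K^i(x)$ be the terminal cost at $(x,v_K(x))$. For $k=K-1,\dots,0$, put
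$$J_k^i(x,u^1,u^2)=g^i_{u,k}(x,u^1,u^2)+W^i_{k+1}(A_kx+B_k^1u^1+B_k^2u^2).$$
The follower's response $\mathsf R_k(x,u^1)$ minimizes $J^2_k(x,u^1,\cdot)$. The leader's action minimizes $J_k^1(x,\cdot,\mathsf R_k(x,\cdot))$. The value $W_k^i(x)$ is $g^i_{v,k}(x,v_k(x))+J_k^i$ at these actions.

**Assumption II.1 (Regularity).** The following hold for every $k$ and every $x\in\mathbb R^n$.

1. The set (1) is nonempty and bounded, and $v_k(x)$ exists and is unique. The block of $N_k^i$ multiplying $v^i$ has full rank. The Jacobian $D_k$ of $(\nabla_{v^i}g^i_{v,k})_{i=1,2}$ with respect to $v$ satisfies $D_k+D_k'\succ0$.
2. The matrices $\Upsilon_k^i$ of [1] are positive definite. These are the inverse stage Hessians of the unconstrained Stackelberg game with costs $g^i_{u,k}$.
3. The follower's objective is strictly convex for every $u^1$, and both players' minima are attained.
4. The value $W_k^2(x)$ does not depend on which minimizer the leader selects.

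Items 1–3 contain the structural hypotheses of [1]. Item 4 makes the value functions unique.

**Definition II.2 (Opening law).** Let $x_0$ be an affine function of $\xi\in[0,1]^d$. Suppose that a fixed coordinate of $u_0^1$ has the same value $\gamma(\xi)$ at all of the leader's minimizers. Then $\gamma$ is an *opening law* of the game.

### B. Formulations

An LCP with $\nu$ pairs has the form $0\le y\perp \mathbf My+\mathbf q+\mathbf C\xi\ge0$, with $y\in\mathbb R^\nu$. It *represents* $\gamma$ if it is solvable for every $\xi$ and a fixed affine function of $(\xi,y)$ equals $\gamma(\xi)$ at every solution. This is the form proposed in [1]. Our main lower bound allows more.

**Definition II.3.** A *linear complementarity program of size $N$* minimizes a polynomial $F(\xi,y)$ of degree at most two over $y\in\mathbb R^N$, subject to at most $N$ weak inequalities affine in $(\xi,y)$. Any pairs of these inequalities may be required to be complementary, and any variables may be required to be integers. The coefficients are arbitrary real numbers. The program *represents* $\gamma$ if, for every $\xi$, it has a global minimizer and all global minimizers satisfy $y_1=\gamma(\xi)$.

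An LCP with $\nu$ pairs gives such a program with $F=0$ and $N\le2\nu+2$.

We use quantifier elimination in the following form [18].

**(QE)** Consider a prenex formula over $\mathbb R$ with $\ell\ge1$ free variables, $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$, and $\sigma\ge2$ real polynomials of degree at most $\Delta\ge2$. It has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(\sigma\Delta)^{2^{O(\omega)}\ell n_1\cdots n_\omega}$.

## III. Games that iterate a relation

### A. Costs generated by the simultaneous stage

A list of *gates* is a finite sequence $g_l(x)=[e_l(x,g_1,\dots,g_{l-1})]$, where each $e_l$ is affine. A *bounded term* is an affine combination of gates. If $\tau$ is a bounded term with $|\tau|\le B$, then $\tau_+=B[\tau/B]$. Hence bounded terms are closed under $\min$, $\max$ and absolute value.

A *charge* is a polynomial of degree at most two in $x$ and the gates that contains no product of two coordinates of $x$. If $e$ is affine in $x$ and the gates, then $e_+$ is a charge even when it is unbounded, because
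$$e_+=[e]+(e-[e])[e]. \tag{2}$$

**Lemma III.1.** *Let $c^1,c^2$ be charges. There are stage costs in $(x,v)$, with $Q^i=0$ and constraints $0\le v\le\mathbf 1$, that satisfy Assumption II.1(1) and give player $i$ the equilibrium cost $c^i(x)$. They are rational if the charges are.*

*Proof.* Give each player one variable for each gate. For $j\ne i$, player $i$ pays
$$\tfrac12\sum_l\varepsilon^l\Big((v_l^i-e_l(x,v^j))^2-(v_l^j-e_l(x,v^j))^2\Big)+c^i(x,v^j),$$
where $v^j$ replaces the gates in $e_l$ and $c^i$. The terms $e_l^2$ cancel, so $Q^i=0$.

The best response is $v_l^i=[e_l(x,v^j)]$. By induction on $l$, the unique equilibrium is $v_l^1=v_l^2=g_l(x)$. The sum vanishes there.

The row of $D$ belonging to $v_l^i$ has diagonal entry $\varepsilon^l$. Its other nonzero entries are $O(\varepsilon^l)$ and lie in columns $v^j_{l'}$ with $l'<l$. Divide each row and each column of index $l$ by $\varepsilon^{l/2}$. The resulting matrix tends to $I$ as $\varepsilon\to0$, so $D+D'\succ0$ for small rational $\varepsilon>0$. The constraint block is $-I$. ∎

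### B. The construction

Let $\mathcal R\subset[0,1]^d\times[0,1]^d$ be a nonempty compact semialgebraic relation. By the finiteness theorem [19, Theorem 2.7.2], it is a finite union of sets $\{f_{i1}\ge0,f_{i2}\ge0,\dots\}$ with polynomials $f_{il}$. We call $\mathcal R$ *rational* if these polynomials can be taken rational.

**Lemma III.2.** *There are an integer $q$ and an affine map $\Lambda$ such that $\mathcal R$ is the projection of*
$$\{z\in[0,1]^q:\Lambda(z,z^2)=0\}$$
*onto its first $2d$ coordinates. The map $\Lambda$ is rational if $\mathcal R$ is.*

*Proof.* Introduce slack variables $\sigma_{il}\in[0,B]$, with $B$ a large integer. Then $\mathcal R$ is the projection of the zero set, in a box, of $\prod_i\sum_l(f_{il}-\sigma_{il})^2$. Evaluate this polynomial by affine operations and squarings, introducing a variable for each intermediate result. All new variables are bounded, so they can be rescaled affinely to $[0,1]$. The resulting equations are affine in $(z,z^2)$. ∎

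Put $\Psi(z,w)=\min\{1,\|\Lambda(z,w)\|_1\}$. We now define a game $\mathcal G_K(\mathcal R)$ for each $K\ge2$.

The state $x_k=(u_{k-1},u_{k-2})$ records the last two joint sequential actions. By Lemma III.1, any charge in $(u_k,u_{k-1})$ can be collected at instant $k+1$, and we count it as a cost of period $k$. Nothing is collected at instant $0$.

In every period the leader pays $\|u^1-[u^1]\|^2$, which is $\|u^1\|^2$ plus a charge. All other costs depend on her actions only through their clipped values. She therefore chooses, in effect, a point of a unit cube. Any coordinate of the follower's action not used below costs him its square and has no other effect.

In periods $0,\dots,K-2$, the leader's action contains a pair $(a,b)\in[0,1]^{2d}$. With the superscript $-$ marking the previous period, define the *entry fees*
$$E_0=\|a-a^-\|_1,$$
$$E_k=\min\big\{\|(a,b)-(a^-,\mu^-)\|_1+p^-,\ \|(a,b)-(\mu^-,b^-)\|_1-p^-\big\},\quad k\ge1.$$
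In $x_0$, the block $a^-$ equals $\xi$ and all other coordinates are zero. The actions and remaining costs are as follows.

*Pricing periods, $0\le k\le K-3$.* The leader chooses $(a,\mu,b)\in[0,1]^{3d}$ and the follower chooses $p\in\mathbb R$. The leader pays $E_k-p^2$ and the follower pays $p^2-E_k$.

*Checking period, $k=K-2$.* The leader chooses $z,w\in[0,1]^q$, where $z$ begins with $(a,b)$. The follower chooses $p\in\mathbb R^q$. They pay, respectively,
$$E_k+\Psi(z,[p])+\|w-[p]\|_1-\sum_l[p_l],$$
$$-E_k-\Psi(z,w)+\sum_l\big(p_l^2+2|p_l|-w_l^2+2w_l\big).$$

*Last period, $k=K-1$.* The leader chooses $t\in[0,1]^q$ and pays
$$\sum_l\Big(\min\{z_l^-,t_l\}^2+\min\{[p_l^-],1-t_l\}+3\min\{t_l,1-t_l\}\Big). \tag{3}$$
The follower pays $-4$ times (3).

Informally, the leader claims that $\mu$ is the midpoint of a chain from $a$ to $b$. She herself chooses which half to defend next. The follower's price makes her indifferent between the halves, so a flaw in either half costs her something.

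**Theorem III.1.** *The game $\mathcal G_K(\mathcal R)$ is regular, has constraints $0\le v\le\mathbf 1$, and has strongly convex follower problems. Its dimensions do not depend on $K$. Its stage data come from a finite list independent of $K$, and are rational if $\mathcal R$ is.*

*If $\mathcal R^{2^{K-2}}(\xi)$ is nonempty, it is exactly the set of $b$-components of the leader's optimal actions at time $0$.*

*Proof.* By (2), each cost is a charge plus the terms $\|u^i\|^2$ and, for the leader in pricing periods, $-p^2$. Lemma III.1 thus gives an LQ game with $Q_k^i=0$ and $R_k^{ii}=2I$. Only finitely many charges occur, and unused gates can be added to equalize dimensions.

Since $Q^i_k=0$, the Riccati matrices of the unconstrained game vanish by backward induction. Hence $\Upsilon_k^i=\frac12I$. This verifies items 1 and 2 of Assumption II.1. We verify the rest by solving the game backward from an arbitrary state.

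*Last period.* The sum of the first two terms in each summand of (3) is $2$-Lipschitz in $t_l$. The third term therefore forces $t_l\in\{0,1\}$. The leader's value is $\sum_l\min\{(z_l^-)^2,[p_l^-]\}$, and the follower's value is $-4$ times this.

*Checking period.* For $y\in[0,1]$ and $p\in\mathbb R$, checking the cases $p<0$, $0\le p\le y$ and $p>y$ gives
$$p^2+2|p|-4\min\{y,[p]\}=p^2+2|p-y|-2y.$$
This function is strongly convex. Its minimizer is $p=y$, because $|2y|\le2$, and its minimum is $y^2-2y$. Thus the follower responds with $p=z^2$, whatever $w$ is.

Including the last period, the leader's objective becomes
$$E_{K-2}+\Psi(z,z^2)+\|w-z^2\|_1.$$
Every minimizer has $w=z^2$. The follower's total is then $-E_{K-2}-\Psi(z,z^2)$, the negative of the leader's.

*Induction claim.* For $0\le k\le K-2$, there is a continuous function $\Phi_k:[0,1]^{2d}\to[0,1]$ with these properties:

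- If the leader selects $(a,b)$ in period $k$ and chooses her remaining coordinates optimally, her total from that period on is $E_k+\Phi_k(a,b)$. The follower's total is its negative.
- The zero set of $\Phi_k$ is the relation $\mathcal R^{2^{K-2-k}}$.

For $k=K-2$, take the minimum of $\Psi(z,z^2)$ over all $z$ beginning with $(a,b)$. Lemma III.2 identifies its zero set.

*Pricing periods.* Suppose the claim holds for $k+1$, and put
$$\tilde\Phi(a,b)=\min_{\tilde a,\tilde b}\big\{\|(\tilde a,\tilde b)-(a,b)\|_1+\Phi_{k+1}(\tilde a,\tilde b)\big\}.$$
This function is continuous, takes values in $[0,1]$, and has the same zeros as $\Phi_{k+1}$.

Given the leader's action $(a,\mu,b)$ in period $k$, let $\alpha=\tilde\Phi(a,\mu)$ and $\beta=\tilde\Phi(\mu,b)$. By the definition of $E_{k+1}$, her continuation value is $\min\{\alpha+p,\beta-p\}$. Up to the constant $-E_k$, the follower minimizes
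$$p^2-\min\{\alpha+p,\beta-p\}=p^2+\Big|p-\frac{\beta-\alpha}2\Big|-\frac{\alpha+\beta}2.$$
This is strongly convex, and its minimizer is $(\beta-\alpha)/2$ because $|\beta-\alpha|\le1$. The leader's total is $E_k+G$ and the follower's is its negative, where
$$G=\frac{\alpha+\beta}2-\frac{(\beta-\alpha)^2}4,\qquad \frac{\alpha+\beta}4\le G\le\frac{\alpha+\beta}2.$$
Set $\Phi_k(a,b)=\min_\mu G$. It is continuous, lies in $[0,1]$, and vanishes exactly when some $\mu$ has $\alpha=\beta=0$. This proves the claim for $k$.

All of the leader's minima are taken by continuous functions on cubes. In every period her value determines the follower's. Items 3 and 4 follow.

Finally, at time $0$ she minimizes $\|a-\xi\|_1+\Phi_0(a,b)$. This is nonnegative, and it vanishes exactly when $a=\xi$ and $b\in\mathcal R^{2^{K-2}}(\xi)$. ∎

**Corollary III.1.** *Every continuous semialgebraic function $\gamma:[0,1]^d\to[0,1]$ is an opening law of a regular box-constrained game with $K=2$.*

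*Proof.* Take $\mathcal R$ to be the graph of $\xi\mapsto(\gamma(\xi),0,\dots,0)$. ∎

Conversely, every opening law of a regular game is semialgebraic (Theorem V.1). The graph of a function represented by an LCP is a finite union of polyhedra. Hence the law $\gamma(\xi)=\sqrt\xi$ has no LCP representation of any size.

**Remark III.1.** This example also shows that [1, Theorem V.2] fails for the solution of Definition II.1. For our games, the LCP of [1] is the optimality system of an affine variational inequality on a cube, so it is solvable. At $\xi=1/2$ its data are rational. It then has a rational solution, which prescribes a rational action, whereas the equilibrium action is $1/\sqrt2$. The discrepancy originates in the proof of [1, Theorem IV.2]. That proof holds the downstream simultaneous actions fixed while the current action varies.

## IV. Lower bounds

Throughout this section, $K\ge3$, $H=2^{K-2}$ and $J=2^H$.

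### A. Exact formulations

Let $\gamma_K$ be the piecewise affine interpolant of $\sqrt\xi$ at the nodes $0,1/J,\dots,1$.

**Theorem IV.1.** *There is a rational relation $\mathcal R$ such that $\gamma_K$ is an opening law of $\mathcal G_K(\mathcal R)$ for every $K\ge3$. An LCP with at most $2^{2^{K-2}}$ pairs represents $\gamma_K$. Every linear complementarity program that represents $\gamma_K$ has size*
$$N\ge2^{\,2^{K-3}-K}-2.$$

For $K=14$, the horizon of the numerical example in [1], the bound is $2^{2034}-2$. The proof uses the fact that all values of a represented function at rational points come from one short list of real numbers.

**Lemma IV.1.** *Suppose a linear complementarity program of size $N$ represents $\gamma:[0,1]\to\mathbb R$, and let $\theta\in\mathbb R^P$ list its coefficients. Then $P\le2(N+2)^2$. For every rational $\xi$, there are polynomials $A,B$ with rational coefficients and degree at most $2N$ such that $B(\theta)\ne0$ and $\gamma(\xi)=A(\theta)/B(\theta)$.*

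*Proof.* The objective has $(N+2)(N+3)/2$ coefficients and the inequalities have at most $N(N+2)$. This gives the bound on $P$.

Fix a global minimizer $y^*$ and substitute the values of its integer variables. If $y_1$ is one of them, we are done. Otherwise, let $\mathcal L$ be the affine subspace on which all inequalities active at $y^*$ hold with equality.

Points of $\mathcal L$ near $y^*$ are feasible, since each complementary pair keeps an active member. So $y^*$ is a stationary point of $F$ on $\mathcal L$. The equations of $\mathcal L$ and the Lagrange conditions therefore form a solvable linear system in at most $2N$ unknowns. Its entries are rational linear forms in $\theta$.

Let $y$ come from any solution of this system. If $y\ne y^*$, the restriction of $F$ to the line through them is a quadratic with two stationary points, so it is constant. Points of that line near $y^*$ are then global minimizers, which forces $y_1=y_1^*$.

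Thus every solution has $y_1=\gamma(\xi)$. Choose a maximal nonsingular square submatrix, set the other unknowns to zero, and apply Cramer's rule. ∎

*Proof of Theorem IV.1.* Take $d=7$, with coordinates $(y,\xi,l,r,\sigma,\tau,\lambda)$. A point is related to a successor, marked by hats, if $\hat\xi=\xi$, if $(\hat l,\hat r)$ equals $(l,\frac{l+r}2)$ or $(\frac{l+r}2,r)$, and if
$$\hat\sigma^2=\hat l,\qquad\hat\tau^2=\hat r,\qquad\xi=(1-\hat\lambda)\hat l+\hat\lambda\hat r,\qquad\hat y=(1-\hat\lambda)\hat\sigma+\hat\lambda\hat\tau.$$
Within the unit cube, this relation is compact and rational.

Start from $(0,\xi,0,1,0,0,0)$. Chains of every length exist, since one can always keep a half containing $\xi$. After $H$ steps, $l$ and $r$ are the endpoints of a dyadic interval of length $1/J$ containing $\xi$, and so $y=\gamma_K(\xi)$. Theorem III.1 gives the first assertion.

The function $\gamma_K$ is a linear combination of the functions $(\xi-j/J)_+$, $0\le j<J$. Each is the solution of one pair $0\le y_j\perp y_j-\xi+j/J\ge0$. This gives the second assertion.

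For the lower bound, we may assume $N\le\sqrt J$. Let $\rho_1,\dots,\rho_\pi$ be the primes up to $J$. Every prime power dividing $\binom J{J/2}$ is at most $J$, so $J^\pi\ge2^{J/2}$. Consequently
$$\frac J{2H}\le\pi\le\frac J2.$$

Since $H$ is even, $\gamma_K(\rho_j/J)=2^{-H/2}\sqrt{\rho_j}$ is a nonzero rational multiple of $\sqrt{\rho_j}$. Write it as $A_j(\theta)/B_j(\theta)$ using Lemma IV.1. For $S\subseteq\{1,\dots,\pi\}$, define the polynomial
$$C_S=\prod_{j\in S}A_j\prod_{j\notin S}B_j.$$
Up to the common nonzero factor $\prod_jB_j(\theta)$, the number $C_S(\theta)$ is a nonzero rational multiple of $\big(\prod_{j\in S}\rho_j\big)^{1/2}$.

Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [20]. Hence the $2^\pi$ polynomials $C_S$ are linearly independent over $\mathbb Q$. They have degree at most $2N\pi$ in $P$ variables, so
$$2^\pi\le(2N\pi+1)^P\le(J^{3/2}+1)^P\le2^{2HP}.$$
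It follows that $2(N+2)^2\ge P\ge J/(4H^2)$. Therefore
$$N+2\ge\frac{\sqrt J}{4H}=2^{\,2^{K-3}-K}.\qquad\blacksquare$$

### B. Approximate and nonlinear formulations

Theorem IV.1 uses both exactness and the linearity of the constraints. An exponential bound survives without either. Let $T(t)=2t-4(t-\frac12)_+$ be the tent map on $[0,1]$. By Theorem III.1, its iterate $T^H$ is an opening law of a regular rational game of fixed dimension and horizon $K$.

Say that a set $\Gamma\subset\mathbb R^2$ *approximates* $T^H$ if, for every $\xi\in[0,1]$, it contains some point $(\xi,\eta)$, and every such point satisfies $|\eta-T^H(\xi)|<\frac12$.

**Theorem IV.2.** *Let $\Gamma$ approximate $T^H$.*

1. *Suppose $\Gamma=\{(\xi,f_0(\xi,y)):0\le y\perp f(\xi,y)\ge0\}$, where $y\in\mathbb R^\nu$ and $f_0,f$ are real polynomials of degree at most $\Delta\ge2$. Then*
$$3\nu+2\ge\frac{2^{K-2}-1}{\log_2(2\Delta)}.$$
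*On the other hand, an LCP with $2^{K-2}$ pairs represents $T^H$ exactly.*
2. *Suppose $\Gamma$ is defined by a prenex formula with $\omega\ge1$ blocks of at most $N\ge2$ real variables, using at most $N$ real polynomials of degree at most $N$. Then $N\ge c\,2^{K/(\omega+1)}$, for an absolute constant $c>0$.*

*Proof.* The value $T^H(j/J)$ is $0$ for even $j$ and $1$ for odd $j$. Let $\Omega$ be the set of $\xi$ for which $(\xi,\eta)\in\Gamma$ for some $\eta\ge\frac12$. It contains all odd nodes and no even node, so it has at least $2^{H-1}$ connected components.

In case 1, $\Omega$ is the projection of the real variety
$$y_i=a_i^2,\qquad f_i=b_i^2,\qquad a_ib_i=0\quad(1\le i\le\nu),\qquad f_0-\tfrac12=e^2.$$
A real variety in $\mathbb R^\ell$ defined by equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{\ell-1}$ components [21]. Here $\ell=3\nu+2$, so $(2\Delta)^{3\nu+2}\ge2^{H-1}$. For the exact representation, each application of $T$ needs one pair.

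In case 2, apply (QE) to $\Omega$. The number and degrees of the resulting univariate polynomials are at most some $B$ with $\log B\le2^{O(\omega)}N^\omega\log N$. Their roots divide the line into at most $2B^2+1$ points and intervals. Hence $2B^2+1\ge2^{H-1}$, which gives the bound. ∎

**Remark IV.1.** Global optimality in a polynomial program with complementarity constraints is expressed with $\omega=2$. More generally, a description of size polynomial in $K$ needs $\Omega(K/\log K)$ quantifier blocks. Here approximation means closeness to the exact equilibrium action. We make no claim about $\varepsilon$-equilibria.

## V. Upper bounds

In this section, $d$, the dimensions of the game and the number of constraints per period are fixed. Implied constants depend only on them.

**Lemma V.1.** *A continuous piecewise affine function on $[0,1]^d$ with at most $B$ pieces is represented by an LCP with at most $B(B^2+1)^d$ pairs.*

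*Proof.* Such a function is a maximum of minima of its pieces [22]. The hyperplanes on which two pieces agree cut the cube into at most $(B^2+1)^d$ open cells. On each cell the pieces are totally ordered, so one of the minima attains the maximum throughout. By continuity, it suffices to keep one minimum per cell.

Each binary maximum costs one pair, since $\max\{a,b\}=a+y$ where $0\le y\perp y+a-b\ge0$. The same holds for minima. ∎

### A. Regular games

**Theorem V.1.** *Every opening law of a regular game is semialgebraic. If it is continuous and piecewise affine, it is represented by an LCP with $2^{2^{O(K)}}$ pairs.*

*Proof.* Say that a set has complexity at most $\Delta\ge2$ if it has a quantifier-free description by at most $\Delta$ polynomials of degree at most $\Delta$. By (QE), the graphs of $v_k$ and of $(W_K^1,W_K^2)$ have bounded complexity.

By Assumption II.1(4), Definition II.1 describes the graph of $(W_k^1,W_k^2)$ by a first-order formula. That formula has boundedly many variables and uses the graphs of $v_k$ and $(W_{k+1}^1,W_{k+1}^2)$ boundedly often. By (QE), each backward step raises the complexity to at most a fixed power. The same holds for the passage to the graph of the opening law $\gamma$. That graph therefore has complexity $\Delta=2^{2^{O(K)}}$.

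The graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials describing it. This product has degree at most $\Delta^2$, and each piece of $\gamma$ contributes a distinct linear factor. Apply Lemma V.1. ∎

By Theorems IV.1 and V.1, in every sufficiently large fixed dimension the worst-case LCP size for continuous piecewise affine opening laws is $2^{2^{\Theta(K)}}$.

### B. A strictly convex leader

**Theorem V.2.** *Consider a regular game with constraints $0\le v\le\mathbf 1$, in which the leader's objective in Definition II.1 is strictly convex for all $k$ and $x$. Every opening law is continuous and piecewise affine, with at most*
$$3^{s(K+1)}\big(2s(K+1)+1\big)^{mK}$$
*pieces. It is therefore represented by an LCP with $2^{O(K\log K)}$ pairs.*

*Proof.* List the $mK$ scalar sequential decisions in order of play. Let $h\in\mathbb R^{d+j}$ consist of $\xi$ and the first $j$ of them. Let $Z_j(h)$ list $\xi$ and all actions when play continues in equilibrium from $h$.

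A player may minimize one coordinate at a time, and partial minimization preserves strict convexity and attainment. Hence
$$Z_{j-1}(h)=Z_j(h,\eta(h)),$$
where $\eta(h)$ minimizes the strictly convex function $\phi_h(t)=c(Z_j(h,t))$. Here $c$ is the mover's total cost, a quadratic polynomial.

*Piecewise affinity.* Each coordinate of $v_k$ is $0$, interior, or $1$. Principal submatrices of $D_k$ are nonsingular, so each such pattern makes $v_k$ affine in $x_k$. The pattern occurs exactly when at most $2s$ strict or weak affine inequalities hold. Also $v_k$ is continuous, being bounded with closed graph. Thus $Z_{mK}$ is continuous and piecewise affine.

Suppose $Z_j$ is continuous and piecewise affine. Then $\eta$ is continuous, as the unique minimizer of a continuous family of convex functions. The point $\eta(h)$ either lies on one of finitely many walls transversal to the $t$-axis, or is the stationary point of one of finitely many strictly convex quadratics. So $\eta$ is a continuous selection from finitely many affine functions. Hence $Z_{j-1}$ is continuous and piecewise affine too.

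*Signed covers.* Put $f=2s(K+1)$. A *cell* consists of a sign $\kappa=\pm1$, an affine map $\zeta$, and a region given by $f$ strict affine inequalities $g_i>0$. A *signed cover* of $Z_j$ is a list of cells with the following property at all $h$ outside finitely many hyperplanes. For every affine map $\lambda$, the cells that contain $h$ and have $\zeta=\lambda$ have total sign $1$ if $Z_j=\lambda$ near $h$, and total sign $0$ otherwise.

Every piece of $Z_j$ appears in any signed cover. The patterns above give a signed cover of $Z_{mK}$ with $3^{s(K+1)}$ positive cells: replace constant inequalities by $\pm1>0$ according to their truth, make the others strict, and pad with $1>0$. It remains to pass from $j$ to $j-1$ while multiplying the number of cells by at most $f+1$.

*Children of a cell.* Append to each cell the function $g_0(h,t)=\partial_t\,c(\zeta(h,t))$. Among $g_0,\dots,g_f$, replace by $1$ any function that is a positive multiple of an earlier one. For each $g_i$ with $\partial_tg_i\ne0$, solve $g_i=0$ as $t=\ell(h)$. Create a child with sign $\kappa\,\mathrm{sign}(\partial_tg_i)$, map $\zeta(h,\ell(h))$, and the other $f$ inequalities evaluated at $(h,\ell(h))$.

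Choose $h$ outside finitely many hyperplanes so that the following hold:

- The line $\{h\}\times\mathbb R$ meets the exceptional hyperplanes and the walls of $Z_j$ in finitely many points.
- No function defining a child vanishes at $h$ unless it vanishes identically.
- The map $Z_{j-1}$ is affine near $h$, and distinct maps among its pieces and the children's maps differ at $h$.

For a cell, let $I$ be the open interval of those $t$ with $g_0,\dots,g_f>0$ at $(h,t)$. If $I$ is empty, no child contains $h$. Otherwise, by the second condition, the children containing $h$ correspond bijectively to the finite endpoints of $I$. They have sign $\kappa$ at the left endpoint and $-\kappa$ at the right.

Fix a real $r$ and a vector $z$. For small $\delta>0$, the children containing $h$ that have $\ell(h)=r$ and value $z$ at $h$ therefore have total sign
$$\sum_{\text{cells}:\ \zeta(h,r)=z}\kappa\big(\mathbf 1\{r+\delta\in I\}-\mathbf 1\{r-\delta\in I\}\big).$$
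Group the cells by $\zeta$, on which alone the appended inequality depends, and apply the cover property at $(h,r\pm\delta)$. By continuity of $Z_j$, the sum equals
$$\mathbf 1\{Z_j(h,r)=z\}\big(\mathbf 1\{\phi_h'(r+\delta)>0\}-\mathbf 1\{\phi_h'(r-\delta)>0\}\big).$$
By strict convexity, the second factor is $\mathbf 1\{r=\eta(h)\}$. Summing over $r$ gives $\mathbf 1\{Z_{j-1}(h)=z\}$. By the third condition on $h$, the children form a signed cover of $Z_{j-1}$.

This bounds the number of pieces of $Z_0$, and Lemma V.1 completes the proof. ∎

## VI. Conclusions

Strict convexity of the follower's problem, together with the Riccati conditions of [1], does not give FSN equilibria a short complementarity description. Two periods suffice to produce any continuous semialgebraic law from a cube to $[0,1]$. For continuous piecewise affine laws of regular games in sufficiently large fixed dimension, the worst-case LCP size is $2^{2^{\Theta(K)}}$. Polynomial constraints of bounded degree and a constant error still leave an exponential lower bound.

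Our examples use indefinite stage costs, and we do not know whether the bounds persist for jointly convex ones. It also remains open whether approximate formulations can require more than singly exponential size.

## References

[1] P. S. Mohapatra, P. V. Reddy and G. Zaccour, "Feedback Stackelberg-Nash equilibria in difference games with quasi-hierarchical interactions and inequality constraints," arXiv:2504.15019, 2025.

[2] P. V. Reddy and G. Zaccour, "Feedback Nash equilibria in linear-quadratic difference games with constraints," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] P. S. Mohapatra and P. V. Reddy, "Generalized open-loop Nash equilibria in linear-quadratic difference games with coupled-affine inequality constraints," arXiv:2310.01895, 2023.

[4] S. Ghosh and P. V. Reddy, "Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: An exact OCP–LCS/LCQP reformulation," arXiv:2609.04928, 2026.

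[5] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," arXiv:2101.02900, 2021.

[6] J. Li, S. Sojoudi, C. Tomlin and D. Fridovich-Keil, "The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games," arXiv:2401.15745, 2024.

[7] R. G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis," *Math. Program.*, vol. 32, 1985.

[8] N. Sugishita and M. Carvalho, "Decision problems in multilevel linear programming," arXiv:2605.04929, 2026.

[9] A. B. Hempel, P. J. Goulart and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[10] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372, 2024.

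[11] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

[12] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symb. Comput.*, vol. 5, 1988.

[13] C. W. Brown and J. H. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition," *Proc. ISSAC*, 2007.

[14] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist and D. H. Ullman, "Combinatorial games under auction play," *Games Econ. Behav.*, vol. 27, 1999.

[15] J. Heintz and J. Morgenstern, "On the intrinsic complexity of elimination theory," *J. Complexity*, vol. 9, 1993.

[16] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems," *Comput. Complexity*, vol. 6, 1997.

[17] M. Ben-Or, "Lower bounds for algebraic computation trees," *Proc. STOC*, 1983.

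[18] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III," *J. Symb. Comput.*, vol. 13, 1992.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] A. S. Besicovitch, "On the linear independence of fractional powers of integers," *J. London Math. Soc.*, vol. 15, 1940.

[21] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[22] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beitr. Algebra Geom.*, vol. 43, 2002.
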